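# Learning from Label Proportions at the Minimax Rate for Any Collection of Bags

Claude

*Autonomous unpublished manuscript*

## Abstract

In learning from label proportions (LLP), a classifier must be trained from bags of instances for which only the class counts are known. Existing distribution-free guarantees need the proportions to vary enough across bags to determine the classes from bag averages. We remove this requirement and determine the minimax rate for every collection of bag sizes and counts, up to a factor depending only on the number of classes $C$. Our generalization error bound is tight for every target prior, and the resulting excess risk bound is tight in the worst case over priors. The rate involves $2C-1$ moments of each bag, of which the bag average is only the first. For example, suppose $M$ bags of size $n$ all have the same proportion vector, and that this vector has distinct subset sums. Then a class of dimension $d$ is learned at the optimal rate $(d/M)^{1/4}+(n^{2C-3}/M)^{1/(4C-2)}$. We also obtain a necessary and sufficient condition for consistency, and a closed-form rate for all binary problems.

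## 1 Introduction

Learning from label proportions (LLP) is a form of weak supervision in which training instances arrive in bags. The learner is told how many instances of each class a bag contains, but not which ones they are, and must output a rule for labeling single instances. The bags are often dictated by the application, as with electoral districts. It is therefore natural to ask how well one can learn from the bags at hand.

Zhang, Wang and Scott [1] gave performance guarantees for multiclass LLP by a reduction to label noise, building on the binary method of [2]. They divide the bags into groups of $C$, and prove an excess risk bound and a generalization error bound for a sum of forward corrected losses [1, Theorems 7 and 11]. Their analysis needs the unobserved proportions that govern the bags to be known. In every group, these proportions must also be linearly independent and contain the target prior in the interior of their convex hull.

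Later work relaxes these conditions in two settings. When all labeled examples are i.i.d., debiasing methods [6–10] attain excess risk of order $\sqrt{d/M}$ from $M$ bags, with faster rates under realizability. When the proportions are fixed and have full rank, one can regress bag averages on proportions [3–5]. The sharpest result of this kind that we know is due to Oliveira and Saporito [5]. They estimate a probability under class $c$ with error $\sqrt{(G_1^{-1})_{cc}}$, where $G_1$ is the size-weighted Gram matrix of the proportions. For exact counts they prove a matching lower bound under additional conditions on the bags, and remark that a nonlinear estimator could use information missing from the averages.

Our objective is to find the optimal rate with no condition on the bags. Exact counts make the instances of a bag dependent, and this dependence can identify the classes even if $G_1$ has rank one. Two difficulties follow. We must measure exactly how much information the dependence carries, uniformly in the bag size. We must also extract it uniformly over a hypothesis class, while paying for the complexity of the class only in the first two moments.

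**Additional related work:** Brahmbhatt, Saket and Raghuveer [11] use within-bag dependence to learn halfspaces under Gaussian distributions from bags of one fixed proportion. Ma et al. [12] train with higher moments of the counts in a different bag model, and leave consistency of the classifier open.

Our analysis borrows from the theory of finite mixtures. The exponent $1/(4C-2)$ appears in Heinrich and Kahn [13], and we compare moments by interpolation as in Wu and Yang [14]. Doss et al. [15] obtain the rate $(d/M)^{1/4}+M^{-1/(4C-2)}$ for Gaussian mixtures, and we follow their plan of reducing the dimension before estimating. Vandermeulen and Scott [16] identify nonparametric mixtures from groups of $2C-1$ observations that share one component. Expansions like the one in Appendix A are used for sums of indicators in [17] and for permutation mixtures in [18].

**Contributions and Outline:** Section 2 states the model. Section 3 gives two-sided divergence bounds for a single bag. Section 4 contains the main results, which are matching upper and lower bounds for arbitrary bags, and evaluates them in several cases. Section 5 presents the algorithm. Proofs are in the appendices.

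## 2 Probabilistic Model for LLP

Let $\mathcal X$ be the feature space and $\{1,\dots,C\}$, $C\ge2$, the label space. The class-conditional distributions $P_1,\dots,P_C$ are unknown and arbitrary. Throughout, $K$ denotes a positive constant that depends only on $C$ and may change between occurrences. We write $a\asymp b$ if $a/K\le b\le Ka$. Functions and powers of vectors act entrywise, and $\|u\|_G^2=u^\top Gu$.

**Definition 1.** A **design** is a list of count vectors $m_1,\dots,m_M\in\mathbb Z_{\ge0}^C$, with sizes $n_b=\sum_c m_b(c)\ge1$ and proportions $\gamma_b=m_b/n_b$. Bag $b$ consists of $m_b(c)$ draws from $P_c$ for each $c$, listed in uniformly random order as $X_{b1},\dots,X_{bn_b}$. All draws are independent. The learner observes the bags and the design, but not the labels $Y_{bj}$.

Both the model of [1] and the i.i.d. model of [6–9] reduce to this one on conditioning on the observed counts.

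Let $\mathcal F$ be a class of predictors, $L$ a loss with values in $[0,1]$, and $\sigma$ a given target prior. The risk of $f$ is
$$\mathcal R(f)=\sum_c\sigma_c\,\mathbb E_{X\sim P_c}L(f(X),c),$$
and its excess risk is $\mathcal R(f)-\inf_{\mathcal F}\mathcal R$. Let $\Phi=\{L(f(\cdot),c):f\in\mathcal F,\ c\le C\}$. For a bounded function $\phi$, let $\theta(\phi)=(\mathbb E_{P_c}\phi)_{c\le C}$ be its vector of class means. Suprema and approximate minimizers are assumed measurable; a countable $\mathcal F$ suffices.

**Definition 2.** The class $\Phi$ has **complexity at most $d$**, where $d\ge1$, if for all finite sequences of points $x_j$ and real numbers $a_j$,
$$\mathbb E\sup_{\phi\in\Phi}\Big|\sum_j\epsilon_ja_j\phi(x_j)\Big|\le\sqrt d\,\|a\|_2 .$$
Here the $\epsilon_j$ are independent uniform signs.

Weighted Rademacher averages of this kind are also used in [1, 10]. For the 0-1 loss, the usual chaining bound gives $d\le KV$ if, for each $c$, the sets $\{f=c\}$ have VC dimension at most $V\ge1$. The kernel and perceptron classes of [1], with a rescaled Lipschitz loss, have finite complexity by the bounds in the appendix of that paper.

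## 3 Divergence Analysis for a Single Bag

We first quantify how well a bag separates two candidate vectors of class means. Set $J=2C-1$.

**Definition 3.** For $u,v\in[-1,1]^C$, the **moment discrepancy** of bag $b$ is
$$D_b(u,v)=\sum_{r=1}^J n_b^{2-r}\langle\gamma_b,u^r-v^r\rangle^2 .$$
For a set $\mathcal B$ of bags, let $D_{\mathcal B}=\sum_{b\in\mathcal B}D_b$. Let $D$ be the sum over all bags, so that
$$D(u,v)=\sum_{r=1}^J\|u^r-v^r\|_{G_r}^2,\qquad G_r=\sum_b n_b^{2-r}\gamma_b\gamma_b^\top .$$

Note that $\sqrt{D_{\mathcal B}(u,v)}$ is the Euclidean distance between the images of $u$ and $v$ under a map into $\mathbb R^{CJ}$. In particular it obeys the triangle inequality.

Fix $\kappa=1/100$. Let $\nu_{b,u}$ be the law of the sum of $n_b$ independent $\pm1$ variables, of which $m_b(c)$ have mean $\kappa u_c$.

**Proposition 4.** For every bag $b$ and all $u,v\in[-1,1]^C$:

(a) $\sum_x\sqrt{\nu_{b,u}(x)\nu_{b,v}(x)}\le\exp(-D_b(u,v)/K)$.

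(b) If $n_b\langle\gamma_b,u-v\rangle^2\le1$, then $\chi^2(\nu_{b,u}\|\nu_{b,v})\le KD_b(u,v)$.

(c) $\mathrm{KL}(\nu_{b,u}\|\nu_{b,0})\le KD_b(u,0)$.

The constants do not depend on the size or the proportions of the bag. This is what allows us to sum the bounds over an arbitrary design.

## 4 Minimax Analysis for Arbitrary Bags

### 4.1 The Rate of a Design

The rate is a sum of two moduli of continuity, in the spirit of [19].

**Definition 5.** With $u,v$ ranging over $[-1,1]^C$, let
$$\rho_c(d)=\max\{|u_c|:D(u,0)\le d\},\qquad \omega_c=\max\{|u_c-v_c|:D(u,v)\le1\}.$$
The **rate for class $c$** is $\varepsilon_c(d)=\rho_c(d)+\omega_c$. The **rate of the design** is $\varepsilon(d)=\max_c\varepsilon_c(d)$.

These quantities depend only on $d$ and the observed counts. Since $D(au,av)\le a^2D(u,v)$ for $0\le a\le1$, for $s\ge1$ we have
$$D(u,0)\le sd\ \Rightarrow\ |u_c|\le\sqrt s\,\rho_c(d),\qquad D(u,v)\le s\ \Rightarrow\ |u_c-v_c|\le\sqrt s\,\omega_c. \tag{1}$$
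Since $|\langle\gamma_b,u^r\rangle|\le\langle\gamma_b,u^2\rangle$ for $r\ge2$, we also have
$$\|u\|_{G_1}^2+\|u^2\|_{G_2}^2\le D(u,0)\le\|u\|_{G_1}^2+J\|u^2\|_{G_2}^2. \tag{2}$$
Thus the complexity $d$ interacts with only the first two moments.

### 4.2 Generalization Error and Excess Risk Bounds

**Theorem 6.** Let $\Phi$ have complexity at most $d$, and let $\hat{\mathcal R}$ and $\hat f$ be the outputs of Algorithm 1. For every design, all $P_1,\dots,P_C$, every $\sigma$ and every $\delta\in(0,1)$, with probability at least $1-\delta$,
$$\sup_{f\in\mathcal F}|\hat{\mathcal R}(f)-\mathcal R(f)|\le K\sum_c\sigma_c\Big(\rho_c(d)+\omega_c\sqrt{\log(e/\delta)}\Big).$$
The expectation of the left side and the expected excess risk of $\hat f$ are both at most $K\sum_c\sigma_c\varepsilon_c(d)$.

The event in the theorem can be taken to be the same for all priors. An estimate $\hat\sigma$ may therefore replace $\sigma$ in the algorithm and in the bound, at an additional cost of $\|\hat\sigma-\sigma\|_1$.

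The next result shows that there is no design on which Theorem 6 can be improved by more than a constant factor.

**Theorem 7.** Let $L$ be the 0-1 loss, and suppose $\mathcal F$ realizes all $C^d$ labelings of some $d\ge2$ points. Fix any design.

(a) For every $\sigma$ and every estimator $\hat{\mathcal R}$, there are $P_1,\dots,P_C$ such that
$$\mathbb E\sup_{f\in\mathcal F}|\hat{\mathcal R}(f)-\mathcal R(f)|\ge\frac1K\sum_c\sigma_c\varepsilon_c(d).$$

(b) There is a prior $\sigma$, with all entries within 3% of $1/C$, such that every learner has expected excess risk at least $\varepsilon(d)/K$ for some $P_1,\dots,P_C$. The learner may know $\sigma$, randomize, and output classifiers outside $\mathcal F$.

For instance, let $\mathcal F$ be any binary class of VC dimension $d\ge2$, or the linear multiclass classifiers on $\mathbb R^d$ with $d\ge 2$. By (1) and the two theorems, every design satisfies
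$$\sup_\sigma\ \inf_{\hat f}\ \sup_{P_1,\dots,P_C}\ \mathbb E\Big[\mathcal R(\hat f)-\inf_{\mathcal F}\mathcal R\Big]\ \asymp\ \varepsilon(d). \tag{3}$$

### 4.3 The Full Rank Case

Keeping only the term $r=1$ of $D$ recovers the rates of earlier work.

**Corollary 8.** If $G_1$ is invertible, then $\varepsilon_c(d)\le2\sqrt{d(G_1^{-1})_{cc}}$. If the counts are independent with $m_b\sim\mathrm{Multinomial}(n_b,\pi_b)$, and
$$\bar G=\sum_b\big[(n_b-1)\pi_b\pi_b^\top+\mathrm{diag}(\pi_b)\big]$$
is invertible, then $\mathbb E\,\varepsilon_c(d)\le K\sqrt{d(\bar G^{-1})_{cc}}$.

The first bound is the rate of [5], made uniform over a class. For i.i.d. bags with $\pi_b=\sigma>0$, we have $\bar G\succeq M\,\mathrm{diag}(\sigma)$, which gives the rate $\sqrt{d/M}$ of [9, 10].

Now consider the setting of [1], with $N$ groups of $C$ bags of size $n$. Let $\Gamma_i$ have the governing proportions of group $i$ as its rows. The noise transition matrix of that group is $T_i=\mathrm{diag}(\alpha_i)\Gamma_i\,\mathrm{diag}(\sigma)^{-1}$ for a probability vector $\alpha_i$. If $\|T_i^{-1}\|_1\le\tau$ for all $i$, then
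$$\|u\|_{\bar G}^2\ge n\sum_i\|\Gamma_iu\|_2^2\ge n\sum_i\|T_i\,\mathrm{diag}(\sigma)u\|_2^2\ge\frac{Nn\,\sigma_c^2u_c^2}{C\tau^2}.$$
Hence our expected excess risk is at most $K\tau\sqrt{d/(Nn)}$. This holds for the loss $L$ itself, including the 0-1 loss, and uses neither the groups nor the governing proportions. Combining Proposition 6 and Theorem 11 of [1] gives a 0-1 bound of order $\tau(d/(Nn))^{1/4}$ for a well-specified model.

### 4.4 The General Case

Full rank is far from necessary. Let
$$\Delta_r=\min\big\{\|z\|_{G_r}^2:\ z\in\{-1,0,1\}^C,\ z\ne0\big\}.$$

**Corollary 9.** Every design satisfies
$$K^{-1}\min\{1,\Delta_1^{-1/2}\}\le\max_c\omega_c\le K\Delta_J^{-1/(2J)}.$$
Consequently, consider an infinite sequence of bags of bounded size, and fix $d$. The minimax risk (3) of the first $M$ bags tends to zero if and only if, for every two different sets of classes $S$ and $S'$ (possibly empty), infinitely many bags have $\sum_{c\in S}m_b(c)\ne\sum_{c\in S'}m_b(c)$.

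A single bag composition can therefore suffice, and in that case the rate is explicit.

**Corollary 10.** Suppose all $M$ bags have size $n$ and the same proportions $\gamma$, and that the $2^C$ subset sums of $\gamma$ are distinct. Then, with constants depending only on $\gamma$,
$$\varepsilon(d)\asymp\min\Big\{1,\ \Big(\frac dM\Big)^{1/4}+\Big(\frac{n^{2C-3}}M\Big)^{1/(4C-2)}\Big\}.$$

For example, bags with counts $(1,2,4)$ give the rate $(d/M)^{1/4}+M^{-1/10}$ for $M\ge d$. The guarantees of [1–10] do not cover this design.

For two classes, the rate of every design has a closed form.

**Corollary 11.** Let $C=2$, $\gamma_b=(p_b,q_b)$ and $\bar p=\sum_bn_bp_b/\sum_bn_b$. Define
$$I_1=\sum_bn_b(p_b-\bar p)^2,\qquad I_2=\sum_bp_b^2q_b^2,\qquad I_3=\sum_b\frac{p_b^2q_b^2(p_b-q_b)^2}{n_b}.$$
Then, with $1/0=\infty$,
$$\varepsilon(d)\asymp\min\big\{1,(d/I_1)^{1/2},(d/I_2)^{1/4}\big\}+\min\big\{1,I_1^{-1/2},I_3^{-1/6}\big\}.$$

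This shows that the first-order rate can be suboptimal even at full rank. Take $M\ge d$ bags with counts $(1,2)$ and one bag with counts $(2,1)$. Then $I_1\le1/3$ and the first bound of Corollary 8 does not tend to zero. The true rate is $(d/M)^{1/4}+M^{-1/6}$.

## 5 The Algorithm

However large $\Phi$ is, the vectors $\theta(\phi)$ lie in $\mathbb R^C$. All of them are therefore bounded linear combinations of $\theta(\phi_1),\dots,\theta(\phi_C)$ for suitable *anchors* $\phi_i\in\Phi$. Such a set is a barycentric spanner in the sense of [20]. Our first stage finds anchors and coefficients. This only requires testing whether a function has all class means equal to zero, and it costs $\rho_c(d)$. The second stage estimates the class means of the $C$ anchors from fresh data, and it costs $\omega_c$.

### 5.1 Splitting the Bags

A few large bags may hold most of the information, so we cannot simply assign bags to the two stages at random.

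**Lemma 12.** The bags can be partitioned, using only the design, into $\mathcal B_0,\mathcal B_1,\mathcal B_2$ such that $|\mathcal B_0|\le JC^2$, $D_{\mathcal B_0\cup\mathcal B_1}\ge D/2$ and $D_{\mathcal B_0\cup\mathcal B_2}\ge D/2$.

Give each instance in $\mathcal B_0\cup\mathcal B_1$ an independent fair mark $\xi_{bj}\in\{0,1\}$. The first stage uses only instances with mark 1. The second uses $\mathcal B_2$ and the instances of $\mathcal B_0$ with mark 0.

### 5.2 A Test for Zero Class Means

For $\psi:\mathcal X\to[-1,1]$ and $b\in\mathcal B_0\cup\mathcal B_1$, define
$$z_{bj}=\frac{\xi_{bj}\psi(X_{bj})}{\sqrt{n_b}},\qquad V_b=\sum_jz_{bj},\qquad W_b=\mathrm{Re}\prod_j(1+\mathrm i z_{bj})-1,$$
where $\mathrm i^2=-1$. All vectors here are indexed by $\mathcal B_0\cup\mathcal B_1$. Let $\Pi$ be the orthogonal projection onto $\{(\sqrt{n_b}\langle\gamma_b,u\rangle)_b:u\in\mathbb R^C\}$. Let $g_c$ be the vector $(\gamma_b(c))_b$ scaled to unit length, or zero if that vector is zero. The test statistic is
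$$H(\psi)=\|\Pi V\|_2+\sum_c|\langle g_c,W\rangle| .$$
The variable $W_b$ is bounded and has mean zero when $\theta(\psi)=0$. Its mean detects class means that cancel in the bag average.

### 5.3 The Full Procedure

Let $\mathcal N$ be a maximal subset of $[-1,1]^C$ whose distinct points $v,v'$ satisfy $D_{\mathcal B_2}(v,v')>1$.

**Algorithm 1.** *Input:* the bags, the design, $\sigma$ and $\Phi$.

1. Split and mark the bags as in Section 5.1.
2. Choose $\phi_1,\dots,\phi_C\in\Phi$ and a map $a:\Phi\to[-2,2]^C$ that minimize $\sup_\phi H(\psi_\phi)$ to within 1, where
$$\psi_\phi=\frac{\phi-\sum_ia_i(\phi)\phi_i}{2C+1}.$$
3. For each anchor $\phi_i$:
   - Replace each instance $X$ in $\mathcal B_2$ by an independent random sign of mean $\kappa\phi_i(X)$, and let $S_b$ be the sum of the signs in bag $b$. Let $\tilde u$ maximize $\prod_{b\in\mathcal B_2}\nu_{b,v}(S_b)$ over $v\in\mathcal N$.
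   - For $b\in\mathcal B_0$, let $U_b=2n_b^{-1/2}\sum_j(1-\xi_{bj})\phi_i(X_{bj})$.
   - Let $\hat u^{(i)}$ minimize over $[-1,1]^C$ the function
$$Q(v)=D_{\mathcal B_2}(v,\tilde u)+\sum_{b\in\mathcal B_0}\big(U_b-\sqrt{n_b}\langle\gamma_b,v\rangle\big)^2.$$
4. Set $\hat\theta(\phi)=\sum_ia_i(\phi)\hat u^{(i)}$ and $\hat{\mathcal R}(f)=\sum_c\sigma_c\hat\theta_c(L(f(\cdot),c))$. Return $\hat{\mathcal R}$ and an $\hat f\in\mathcal F$ that minimizes it to within $\sum_c\sigma_c\omega_c$.

The algorithm does not need to know $d$ or $\delta$.

## 6 Conclusions and Future Work

We have determined the distribution-free minimax rate of LLP for every design, and shown that consistency requires much less than linear independence of the proportions. The results have several limitations. The constants are not optimized and grow faster than polynomially in $C$, whereas those of [1] are polynomial. Algorithm 1 is not claimed to be computationally efficient, and we report no experiments. The excess risk lower bound holds for a least favorable, nearly uniform prior, although the generalization error lower bound holds for every prior. Natural next steps are efficient algorithms and design-dependent fast rates under low-noise conditions.

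## A Proofs of Results from Section 3

We use three known facts.

**Hypercontractivity** [21, Theorem 10.21]. Consider i.i.d. signs that take each value with probability at least $1/4$. Every polynomial $h$ of degree at most $k$ in these signs satisfies $\|h\|_4\le3^k\|h\|_2$.

**Hoeffding's comparison** [22, Theorem 5]. If a sum of $n$ independent Bernoulli variables has integer mean $k$, then it equals $k$ with probability at least $\Pr(\mathrm{Bin}(n,k/n)=k)$. The latter is $\max_p\Pr(\mathrm{Bin}(n,p)=k)$.

**Newton interpolation.** Let $x_0<\dots<x_l$ be the distinct entries of $u,v\in[-1,1]^C$, so that $l\le J$. Let $q_j(x)=\prod_{i<j}(x-x_i)$. For any function $g$,
$$g(u)-g(v)=\sum_{j=1}^l g[x_0,\dots,x_j]\,\big(q_j(u)-q_j(v)\big). \tag{4}$$
The coefficients of $q_j$ have absolute sum at most $2^j$. For smooth $g$, real or complex, the divided differences satisfy $|g[x_0,\dots,x_j]|\le\sup|g^{(j)}|/j!$.

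In this appendix we drop the index $b$ from $m,n,\gamma,\nu$. Put $s_r=\langle m,u^r-v^r\rangle$, so that $D_b(u,v)=\sum_{r\le J}s_r^2/n^r$ and $|s_r|\le2n$. Let $\zeta_1,\dots,\zeta_n$ be the signs and $S$ their sum. Any symmetric function of the signs is a function of $S$.

### A.1 Proof of Proposition 4(a)

Let $A$ denote the left side. Suppose first that $|s_1|>\sqrt n$. By Cauchy–Schwarz and Hoeffding's lemma, for every real $\lambda$,
$$A^2\le\mathbb E_ue^{\lambda S}\,\mathbb E_ve^{-\lambda S}\le e^{\lambda\kappa s_1+n\lambda^2}.$$
Optimizing gives $A\le e^{-\kappa^2s_1^2/(8n)}$. This suffices because $D_b(u,v)\le4Js_1^2/n$.

Now suppose $|s_1|\le\sqrt n$. For complex $z$ with $|z|=n^{-1/2}$, define
$$h=\frac{\prod_j(1+z\zeta_j)}{\prod_c(1+z\kappa v_c)^{m(c)}},\qquad \Lambda(z)=\sum_{r\ge1}\frac{(-1)^{r-1}(\kappa z)^rs_r}{r}.$$
Then $\mathbb E_vh=1$, $\mathbb E_uh=e^{\Lambda(z)}$ and $|\Lambda(z)|\le2\kappa$. A sign $\zeta$ with mean $\mu\in[-\kappa,\kappa]$ satisfies
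$$\mathbb E|1+z\zeta|^2=|1+z\mu|^2+|z|^2(1-\mu^2)\le(1+2/n)|1+z\mu|^2.$$
Hence $\mathbb E|h|^2\le e^2|\mathbb Eh|^2\le K$ under either law. By Cauchy–Schwarz,
$$|\Lambda(z)|^2\le4|\mathbb E_uh-\mathbb E_vh|^2\le16(1-A)\big(\mathbb E_u|h|^2+\mathbb E_v|h|^2\big)\le K(1-A).$$
Averaging over the circle gives $\sum_r\kappa^{2r}s_r^2/(r^2n^r)\le K(1-A)$. Thus $A\le1-D_b(u,v)/K$. ∎

### A.2 Proof of Proposition 4(b)

Let $\bar v=\langle\gamma,v\rangle$ and $\bar\mu=\kappa\bar v$, and let $\pi$ be the law of $n$ i.i.d. signs of mean $\bar\mu$. Let $\ell_u$ be the density, relative to $\pi$, of the randomly permuted signs under $u$. It is also the likelihood ratio of $S$. With norms taken under $\pi$,
$$\chi^2(\nu_u\|\nu_v)=\mathbb E_\pi\frac{(\ell_u-\ell_v)^2}{\ell_v}\le\|\ell_u-\ell_v\|_4^2\,\|1/\ell_v\|_2. \tag{5}$$

*The first factor.* Let $\chi_j=(\zeta_j-\bar\mu)/\sqrt{1-\bar\mu^2}$ and $\kappa'=\kappa/\sqrt{1-\bar\mu^2}\le1/99$. A sign of mean $\kappa x$ has density $1+\kappa'(x-\bar v)\chi_j$ relative to a sign of mean $\bar\mu$. Define $e_k(u)$ by
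$$F_u(z)=\prod_c\big(1+z\kappa'(u_c-\bar v)\big)^{m(c)}=\sum_ke_k(u)z^k.$$
Averaging the product density over permutations gives
$$\ell_u=\sum_ke_k(u)\binom nk^{-1}\sum_{|I|=k}\prod_{j\in I}\chi_j.$$
The products $\prod_{j\in I}\chi_j$ are orthonormal. Hypercontractivity and $\binom nk\ge(n/k)^k$ therefore yield
$$\|\ell_u-\ell_v\|_4\le\sum_{k=1}^n3^k(k/n)^{k/2}|e_k(u)-e_k(v)|. \tag{6}$$

Fix $k$ and take $|z|=12\sqrt{k/n}$. Then $|z\kappa'(x-\bar v)|\le\frac14\sqrt{k/n}$ for $x\in[-1,1]$. The inequality $|1+y|\le\exp(\mathrm{Re}\,y+|y|^2/2)$ and the hypothesis $|s_1|\le\sqrt n$ give
$$\max\{|F_u(z)|,|F_v(z)|\}\le\exp(\sqrt k/8+k/32)\le2^k.$$
Apply (4) to $g(x)=\log(1+z\kappa'(x-\bar v))$. Its divided differences of order $j$ are at most $(2\kappa'|z|)^j$ in modulus. Also,
$$|\langle m,q_j(u)-q_j(v)\rangle|\le2^j\max_{r\le j}|s_r|\le(2\sqrt n)^j\sqrt{D_b(u,v)}.$$
Hence $|\langle m,g(u)-g(v)\rangle|\le Jk^{J/2}\sqrt{D_b(u,v)}$. We have $F_u(z)=e^{\langle m,g(u)\rangle}$, and $|e^y-e^{y'}|\le|y-y'|\max\{|e^y|,|e^{y'}|\}$. Cauchy's coefficient estimate now gives
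$$|e_k(u)-e_k(v)|\le Jk^{J/2}\,6^{-k}(n/k)^{k/2}\sqrt{D_b(u,v)}.$$
By (6),
$$\|\ell_u-\ell_v\|_4\le J\sqrt{D_b(u,v)}\sum_kk^{J/2}2^{-k}\le K\sqrt{D_b(u,v)}.$$

*The second factor.* Let $\mu_1,\dots,\mu_n$ be the means of the independent signs under $v$, and fix a possible value $x$ of $S$. For $t\in[-1,1]$, reweight both their product law and $\pi$ by $\prod_j(1+t\zeta_j)$, and normalize. Both remain product laws, and a mean $\mu$ becomes $(\mu+t)/(1+t\mu)$.

By continuity we may choose $t$ with $\sum_j(\mu_j+t)/(1+t\mu_j)=x$. Here $|t|=1$ only if $x=tn$, so the weight is a positive constant on $\{S=x\}$. By Hoeffding's comparison, this event is at least as likely under the first reweighted law as under the second. Undoing the weights,
$$\ell_v(x)\ge\prod_j\frac{1+t\mu_j}{1+t\bar\mu}=\prod_j(1+y_j),\qquad y_j=\frac{t(\mu_j-\bar\mu)}{1+t\bar\mu}.$$
We have $\sum_jy_j=0$, $|y_j|\le3\kappa|t|$ and $\log(1+y_j)\ge y_j-y_j^2$. Thus $\ell_v(x)\ge e^{-9\kappa^2nt^2}$. Moreover,
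$$|x-n\bar\mu|=|t|\sum_j\frac{1-\mu_j^2}{1+t\mu_j}\ge\frac{n|t|}2 .$$
It follows that $\ell_v^{-2}\le\exp(72\kappa^2(S-n\bar\mu)^2/n)$. Under $\pi$, the variable $(S-n\bar\mu)/\sqrt n$ is sub-Gaussian with variance proxy 1. Since $72\kappa^2<1/4$, we obtain $\mathbb E_\pi\ell_v^{-2}\le\sqrt2$. Now apply (5). ∎

### A.3 Proof of Proposition 4(c)

Let $\bar u=\langle\gamma,u\rangle$ and $v=(\bar u,\dots,\bar u)$. The function $\log(\nu_v/\nu_0)$ is affine in $S$, and $S$ has the same mean under $\nu_u$ and $\nu_v$. Using part (b),
$$\mathrm{KL}(\nu_u\|\nu_0)=\mathrm{KL}(\nu_u\|\nu_v)+\mathrm{KL}(\nu_v\|\nu_0)\le KD_b(u,v)+\kappa^2n\bar u^2.$$
Finally, $D_b(v,0)\le Jn\bar u^2\le JD_b(u,0)$ and $D_b(u,v)\le2D_b(u,0)+2D_b(v,0)$. ∎

## B Proofs for the Algorithm and the Upper Bound

Throughout this appendix we condition on the hidden labels, so that all instances are independent.

### B.1 Proof of Lemma 12

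Consider the polytope of $x\in[0,1]^M$ satisfying $\sum_bx_bn_b^{2-r}\gamma_b\gamma_b^\top=G_r/2$ for all $r\le J$. It contains $(1/2,\dots,1/2)$ and is cut from the cube by at most $JC^2$ equations. Any vertex therefore has at most $JC^2$ fractional coordinates. Fix a vertex, and let $\mathcal B_0$, $\mathcal B_1$ and $\mathcal B_2$ index its coordinates that are fractional, one and zero, respectively. The claim follows from $\sum_bx_bD_b=\sum_b(1-x_b)D_b=D/2$. ∎

### B.2 The First Stage

Let $\Psi$ be the convex hull of $\Phi\cup-\Phi$. It contains $0$ and every possible $\psi_\phi$, and it has the same complexity as $\Phi$.

**Lemma 13.** There is a random variable $Z$, with $\Pr(Z>K\sqrt{d+t})\le e^{-t}$ for $t\ge1$, such that for all $\psi\in\Psi$:

(a) if $\theta(\psi)=0$, then $H(\psi)\le Z$;

(b) $\sqrt{D(\theta(\psi)/2,0)}\le K(H(\psi)+Z)$.

*Proof.* Given $\psi$, put $u=\theta(\psi)/2$. For $b\in\mathcal B_0\cup\mathcal B_1$, put
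$$x_b=\mathbb EV_b=\sqrt{n_b}\langle\gamma_b,u\rangle,\qquad y_b=\langle\gamma_b,u^2\rangle\le1/4.$$
Write $\prod_j(1+\mathrm iz_{bj})=e^{\alpha_b+\mathrm i\beta_b}$, where
$$\alpha_b=\tfrac12\sum_j\log(1+z_{bj}^2)\in[0,\tfrac12],\qquad \beta_b=\sum_j\arctan z_{bj}.$$
Define $\tilde W_b=e^{\alpha_b}\cos(\beta_b-x_b)-1$, so that $|W_b-\tilde W_b|\le2|x_b|$. With $a$ ranging over an orthonormal basis of the range of $\Pi$, let
$$Z=\sum_a\sup_{\psi\in\Psi}|\langle a,V-x\rangle|+\sum_c\sup_{\psi\in\Psi}|\langle g_c,\tilde W-\mathbb E\tilde W\rangle| .$$
This sum has at most $2C$ terms.

*Step 1: the mean of $Z$.* For any unit vector $a$, symmetrization over instances and Definition 2 give
$$\mathbb E\sup_\psi|\langle a,V-x\rangle|\le2\sqrt d. \tag{7}$$
Symmetrizing over bags, and using $\tilde W=0$ at $\psi=0$,
$$\mathbb E\sup_\psi|\langle a,\tilde W-\mathbb E\tilde W\rangle|\le4\,\mathbb E\sup_\psi\sum_b\epsilon_ba_b\tilde W_b .$$
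We apply the contraction inequality of [23]. It says that if real functions $f_b$ and vector functions $h_b$ satisfy $|f_b(\psi)-f_b(\psi')|\le\|h_b(\psi)-h_b(\psi')\|_2$, then
$$\mathbb E\sup_\psi\sum_b\epsilon_bf_b(\psi)\le\sqrt2\,\mathbb E\sup_\psi\sum_{b,k}\epsilon_{bk}h_{bk}(\psi).$$
The variable $\tilde W_b$ is a 3-Lipschitz function of $(\alpha_b,\ \beta_b-V_b,\ V_b-x_b)$. It therefore suffices to bound $\mathbb E\sup_\psi\sum_b\epsilon_ba_bB_b$, where $B_b$ is each of these three coordinates in turn.

For the third coordinate, condition on $\epsilon$ and use (7). Each of the first two has the form $n_b^{-1}\sum_jh(\xi_{bj}\psi(X_{bj}))$, with
$$h(s)=\tfrac{n_b}2\log(1+s^2/n_b)\qquad\text{or}\qquad h(s)=n_b\arctan(s/\sqrt{n_b})-\sqrt{n_b}\,s.$$
Both functions are 1-Lipschitz on $[-1,1]$. By Jensen's inequality, replacing each bag's average by the term of one uniformly chosen instance can only increase the expected supremum. Contraction and Definition 2 then bound it by $\sqrt{2d}$. Hence $\mathbb EZ\le K\sqrt d$.

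*Step 2: the tail of $Z$.* Changing one pair $(X_{bj},\xi_{bj})$ changes $V_b$ and $\tilde W_b$ by at most $4/\sqrt{n_b}$, for every $\psi$. For each supremum in $Z$, the squared bounded differences thus sum to at most 16. McDiarmid's inequality gives the tail bound.

*Step 3: part (a).* If $\theta(\psi)=0$, then $x=0$, $\tilde W=W$ and $\mathbb EW=0$. So $H(\psi)\le Z$.

*Step 4: part (b).* Since $\Pi x=x$, we have $\|x\|_2\le H(\psi)+Z$. By independence,
$$\mathbb E\prod_j(1+\mathrm iz_{bj})=\prod_c(1+\mathrm iu_c/\sqrt{n_b})^{m_b(c)}=e^{\alpha+\mathrm i\beta},$$
where $y_b/4\le\alpha\le y_b/2$ and $|\beta-x_b|\le y_b/6$. The last bound uses $|\arctan s-s|\le|s|^3/3$ and $|u_c|\le1/2$. Therefore
$$\mathbb EW_b\ge\alpha-2(1-\cos\beta)\ge\frac{y_b}4-2|x_b|-\frac{y_b^2}{36}\ge\frac{y_b}5-2|x_b| .$$
Since $g_c$ is nonnegative and has norm at most 1,
$$\tfrac15\langle g_c,y\rangle\le\langle g_c,\mathbb EW\rangle+2\|x\|_2\le H(\psi)+Z+6\|x\|_2\le7(H(\psi)+Z).$$
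The vector $y$ is the sum over $c$ of the nonnegative vectors $(u_c^2\gamma_b(c))_b$. The $c$-th of these is parallel to $g_c$, so its norm is at most $\langle g_c,y\rangle$. Thus $\|y\|_2\le35C(H(\psi)+Z)$. Finally, Lemma 12 and (2), applied to $\mathcal B_0\cup\mathcal B_1$, give $D(u,0)\le2\|x\|_2^2+2J\|y\|_2^2$. ∎

### B.3 The Second Stage

**Lemma 14.** For each $i$ and all $t\ge1$, $\Pr\big(D(\hat u^{(i)},\theta(\phi_i))>Kt\big)\le e^{-t}$.

*Proof.* Conditionally on the marks and the instances with mark 1, both $\phi_i$ and $u=\theta(\phi_i)$ are fixed. The sums $S_b$, $b\in\mathcal B_2$, are then independent with laws $\nu_{b,u}$. We analyze $\tilde u$ by Le Cam's local entropy method [24].

Choose $u_0\in\mathcal N$ with $D_{\mathcal B_2}(u,u_0)\le1$, and suppose for the moment that the sums have laws $\nu_{b,u_0}$. Markov's inequality for the square root of the likelihood ratio, together with Proposition 4(a), gives
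$$\Pr(\tilde u=v)\le e^{-D_{\mathcal B_2}(v,u_0)/K}.$$
By a volume comparison in $\mathbb R^{CJ}$, at most $(2r+1)^{CJ}$ points $v\in\mathcal N$ have $D_{\mathcal B_2}(v,u_0)\le r^2$. Summing over $v$ gives
$$\Pr\big(D_{\mathcal B_2}(\tilde u,u_0)>s\big)\le Ke^{-s/K}.$$
Each bag in $\mathcal B_2$ has $D_b(u,u_0)\le1$, so Proposition 4(b) applies and $\prod_b(1+\chi^2(\nu_{b,u}\|\nu_{b,u_0}))\le e^K$. By Cauchy–Schwarz, an event of probability $p$ under $u_0$ has probability at most $\sqrt{e^Kp}$ under $u$. By the triangle inequality, under the true law,
$$\Pr\big(D_{\mathcal B_2}(\tilde u,u)>s\big)\le Ke^{-s/K}.$$

For $b\in\mathcal B_0$, the difference $U_b-\sqrt{n_b}\langle\gamma_b,u\rangle$ equals
$$\frac2{\sqrt{n_b}}\sum_j(1-\xi_{bj})\big(\phi_i(X_{bj})-u_{Y_{bj}}\big)+\sum_c\frac{u_c}{\sqrt{n_b}}\sum_{j:Y_{bj}=c}(1-2\xi_{bj}).$$
Under the same conditioning, the first term is centered and sub-Gaussian with variance proxy 4. Whatever $u$ is, the second term is at most $\sum_cn_b^{-1/2}|\sum_{j:Y_{bj}=c}(1-2\xi_{bj})|$ in absolute value. This bound involves only the marks and has sub-Gaussian tails. Since $|\mathcal B_0|\le K$, we conclude that $\Pr(Q(u)>s)\le Ke^{-s/K}$ after averaging over the first-stage data.

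Because $Q(\hat u^{(i)})\le Q(u)$, the triangle inequality gives
$$D_{\mathcal B_2}(\hat u^{(i)},u)+\sum_{b\in\mathcal B_0}n_b\langle\gamma_b,\hat u^{(i)}-u\rangle^2\le4Q(u).$$
Each term of $D_b$ with $r\ge2$ is at most 4. By Lemma 12, $D(\hat u^{(i)},u)\le8Q(u)+8J|\mathcal B_0|$, which proves the lemma. ∎

### B.4 Proof of Theorem 6

Let $k\le C$ be the dimension of the span of $\theta(\Phi)$. Choose $k$ functions in $\Phi$ whose class means have absolute determinant, within this span, at least half the supremum of such determinants. By Cramer's rule, every $\theta(\phi)$ is a combination of these $k$ vectors with coefficients in $[-2,2]$. Adding arbitrary anchors with zero coefficients, we obtain a feasible choice in step 2 with $\theta(\psi_\phi)=0$ for all $\phi$.

By Lemma 13(a), the algorithm's choice has $\sup_\phi H(\psi_\phi)\le Z+1$. By Lemma 13(b), it has $D(\theta(\psi_\phi)/2,0)\le K(Z+1)^2$ for all $\phi$.

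Take $t=\log(e(C+1)/\delta)$. By Lemmas 13 and 14 and (1), with probability at least $1-\delta$, all $\phi$, $i$ and $c$ satisfy
$$|\theta_c(\psi_\phi)|\le K\max\{\rho_c(d),\sqrt t\,\omega_c\},\qquad |\hat u^{(i)}_c-\theta_c(\phi_i)|\le K\sqrt t\,\omega_c .$$
For the first inequality we used the first part of (1) when $t\le d$, and the second part when $t>d$. The identity
$$\theta(\phi)-\hat\theta(\phi)=(2C+1)\,\theta(\psi_\phi)+\sum_ia_i(\phi)\big(\theta(\phi_i)-\hat u^{(i)}\big)$$
now gives $\sup_\phi|\hat\theta_c(\phi)-\theta_c(\phi)|\le K(\rho_c(d)+\sqrt t\,\omega_c)$. Multiplying by $\sigma_c$ and summing proves the first claim.

Integrating over $\delta$ gives the bound in expectation. The excess risk of $\hat f$ is at most $2\sup_f|\hat{\mathcal R}(f)-\mathcal R(f)|+\sum_c\sigma_c\omega_c$. ∎

## C Proof of Theorem 7

Let $k=\lfloor d/2\rfloor$, so that $d\le3k$. Name $2k$ of the given points $(i,s)$, with $i\le k$ and $s=\pm1$. For $u,v\in[-1,1]^C$, put $z=(u+v)/2$ and $w=(u-v)/2$. For $\eta\in\{\pm1\}^k$, define
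$$P_c^\eta(i,s)=\frac{1+\kappa s(z_c+\eta_iw_c)}{2k}.$$

Let $c_0\in(0,1]$ be a small constant depending only on $C$. We call $(u,v)$ *hard* in either of two cases, each with its own law for $\eta$.

- *Type I:* $D(u,v)\le c_0$. The coordinates of $\eta$ all equal one uniform sign.
- *Type II:* $v=-u$ and $D(u,0)\le c_0d$. The coordinates of $\eta$ are independent uniform signs.

**Step 1: for a hard pair, every estimator of $\eta$ errs on at least $k/4$ coordinates in expectation.**

We use the fact that mutual information is at most the average KL divergence to any fixed law.

In Type I, the first coordinates of the instances are uniform and independent of everything else. The second coordinates are exchangeable within each bag. The divergence between the two possible laws of the data is thus $\sum_b\mathrm{KL}(\nu_{b,u}\|\nu_{b,v})$. By Proposition 4(b), $I(\eta_i;\text{data})\le Kc_0$ for every $i$.

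In Type II, compare with the law under which all instances are uniform on the $2k$ points. The relabeling $(i,s)\mapsto(i,s\eta_i)$ shows that the divergence is $\sum_b\mathrm{KL}(\nu_{b,u}\|\nu_{b,0})$. By independence of the $\eta_i$ and Proposition 4(c),
$$\sum_iI(\eta_i;\text{data})\le I(\eta;\text{data})\le Kc_0d.$$

In both cases a small enough $c_0$ ensures $k^{-1}\sum_iI(\eta_i;\text{data})\le1/8$. Pinsker's inequality gives $\Pr(\hat\eta_i\ne\eta_i)\ge\frac12-\sqrt{I(\eta_i;\text{data})/2}$. The claim follows from concavity of the square root.

**Step 2: for each $c$, some hard pair has $|w_c|\ge\varepsilon_c(d)/K$ and $\min w\le0\le\max w$.**

Multiplying the maximizers in Definition 5 by $\sqrt{c_0}$ gives a hard pair of each type. One of the two has $|w_c|\ge\sqrt{c_0}\,\varepsilon_c(d)/3$. In either type, $\|w\|_{G_1}^2\le c_0d$.

If the entries of $w$ all have the same sign, let $u'$ have entry $w_c/\sqrt J$ in position $c$ and zeros elsewhere. Since $G_1$ has nonnegative entries,
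$$D(u',0)\le J\|u'\|_{G_1}^2=w_c^2(G_1)_{cc}\le\|w\|_{G_1}^2\le c_0d.$$
So $(u',-u')$ is hard of Type II, and it has both properties because $C\ge2$.

**Step 3: part (a).**

Take the pair from Step 2 for a class $c$ that maximizes $\sigma_c\varepsilon_c(d)$. The risk under $P^\eta$ is
$$\mathcal R_\eta(f)=1-\sum_{i,s}\sigma_{f(i,s)}P^\eta_{f(i,s)}(i,s).$$
Suppose $\eta$ and $\eta'$ differ in $h$ coordinates. Since $\mathcal F$ realizes every labeling,
$$\sup_f|\mathcal R_\eta(f)-\mathcal R_{\eta'}(f)|=\frac{\kappa h}k\Big(\max_y\sigma_yw_y-\min_y\sigma_yw_y\Big)\ge\frac{\kappa h}k\,\sigma_c|w_c| .$$
Given $\hat{\mathcal R}$, choose $\hat\eta$ so that $\mathcal R_{\hat\eta}$ is closest to it in supremum norm. The triangle inequality and Step 1 give
$$\mathbb E\sup_f|\hat{\mathcal R}(f)-\mathcal R_\eta(f)|\ge\kappa\sigma_c|w_c|/8.$$
This expectation averages over $\eta$, so the bound holds for some fixed $\eta$.

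**Step 4: part (b).**

Take the pair from Step 2 for a class $c$ that maximizes $\varepsilon_c(d)$. Set $\sigma_y=\lambda/(1+\kappa z_y)$, where the normalizing constant satisfies $1-\kappa\le C\lambda\le1+\kappa$. This prior is within 3% of uniform. With $q_y=w_y/(1+\kappa z_y)$,
$$\sigma_yP_y^\eta(i,+1)=\frac\lambda{2k}(1+\kappa\eta_iq_y),\qquad \max q-\min q\ge|w_c|/2.$$
Given $\hat f$, set $\hat\eta_i=+1$ if $q_{\hat f(i,+1)}\ge(\max q+\min q)/2$, and $\hat\eta_i=-1$ otherwise.

The class $\mathcal F$ contains a Bayes classifier, so every point contributes a nonnegative amount to the excess risk. If $\hat\eta_i\ne\eta_i$, the point $(i,+1)$ contributes at least $\lambda\kappa(\max q-\min q)/(4k)$. By Step 1, the expected excess risk is at least $\lambda\kappa|w_c|/32\ge\varepsilon(d)/K$ for some $\eta$. ∎

## D Proofs for Sections 4.3 and 4.4

### D.1 Proof of Corollary 8

The first claim follows from $D(u,v)\ge\|u-v\|_{G_1}^2$ and the inequality $|x_c|\le\sqrt{(G^{-1})_{cc}}\,\|x\|_G$, valid for positive definite $G$.

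For the second claim, note that $\bar G=\mathbb EG_1$. Fix $x\in\mathbb R^C$ and write $\langle m_b,x\rangle/\sqrt{n_b}=\mu_b+\eta_b$, where $\mu_b$ is the mean. The variable $\eta_b$ is a normalized sum of i.i.d. centered terms bounded by $2\|x\|_\infty$. Hence $\mathbb E\eta_b^2\le\|x\|_\infty^2$ and $\mathbb E\eta_b^4\le7\|x\|_\infty^2\mathbb E\eta_b^2$. It follows that
$$\mathrm{Var}\big(\|x\|_{G_1}^2\big)\le\sum_b\big(8\mu_b^2\,\mathbb E\eta_b^2+2\,\mathbb E\eta_b^4\big)\le14\|x\|_\infty^2\|x\|_{\bar G}^2 .$$

Let $x_1,\dots,x_C$ be orthonormal eigenvectors of $\bar G$, with eigenvalues $\lambda_i$. By polarization, the variable
$$Z=4\sqrt C\sum_{i,j}\frac{|x_i^\top(G_1-\bar G)x_j|}{\sqrt{\lambda_i}+\sqrt{\lambda_j}}$$
has $\mathbb EZ\le K$. Expanding any $u\in[-2,2]^C$ in this basis gives $|u^\top(G_1-\bar G)u|\le Z\|u\|_{\bar G}$. Hence $\|u\|_{\bar G}\le\|u\|_{G_1}+Z$, and so $\varepsilon_c(d)\le2(\sqrt d+Z)\sqrt{(\bar G^{-1})_{cc}}$. Take expectations. ∎

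### D.2 Proof of Corollary 9

For the lower bound, let $z$ attain $\Delta_1$. For $s\in[0,1]$, take $u=s\mathbf 1_{\{z=1\}}$ and $v=s\mathbf 1_{\{z=-1\}}$. Then $u^r-v^r=s^rz$, so $D(u,v)\le Js^2\Delta_1$, while $\|u-v\|_\infty=s$.

For the upper bound, suppose $D(u,v)\le1$ and $h=|u_c-v_c|>0$. Between $u_c$ and $v_c$ there are two consecutive nodes of (4) at distance at least $h/J$. Let $g$ be the indicator of the nodes above this gap. Then $z=g(u)-g(v)$ is a nonzero vector in $\{-1,0,1\}^C$.

A divided difference of $g$ of positive order on consecutive nodes vanishes unless the nodes straddle the gap. If they do, the denominator in its defining recursion is at least $h/J$. By induction, those of order $j$ are at most $(2J/h)^j$ in absolute value. Since $G_J\preceq G_r$, we have $\|u^r-v^r\|_{G_J}\le1$ for all $r\le J$. Now (4) gives
$$\sqrt{\Delta_J}\le\|z\|_{G_J}\le\sum_{j=1}^J(4J/h)^j\le J(4J/h)^J,$$
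which is the upper bound.

By (1), $\max_c\omega_c\le\varepsilon(d)\le(1+\sqrt d)\max_c\omega_c$. For bounded bag sizes, both $\Delta_1$ and $\Delta_J$ are within constant factors of $\min_z\sum_b\langle m_b,z\rangle^2$. Each summand is an integer, and the vectors $z$ are exactly the differences $\mathbf 1_S-\mathbf 1_{S'}$ with $S\ne S'$. The criterion follows. ∎

### D.3 Proof of Corollary 10

We need two different vectors whose first $J-1$ moments agree under the prescribed weights $\gamma$. They come from the following lemma.

**Lemma 15.** Let $h_1,\dots,h_J$ be nonzero and alternate in sign, with $h_1>0$. There are knots $0=x_0<x_1<\dots<x_J=1$ such that the step function equal to $h_i$ on $(x_{i-1},x_i)$ is orthogonal on $[0,1]$ to all polynomials of degree at most $J-2$.

*Proof.* A nonzero step function with this orthogonality property changes sign at least $J-1$ times. Otherwise a polynomial of degree at most $J-2$ could match its signs.

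The admissible vectors $h$ form an open orthant $O$. Let $O'\subseteq O$ be the set of those for which knots exist.

- $O'$ is nonempty. For any fixed distinct knots, orthogonality is a system of $J-1$ homogeneous linear equations in $h\in\mathbb R^J$. A nonzero solution must alternate strictly, so it or its negative lies in $O'$.
- $O'$ is open. The Jacobian of the equations in the interior knots has entries $(h_i-h_{i+1})x_i^r$, for $1\le i\le J-1$ and $0\le r\le J-2$. This is a nonsingular scaled Vandermonde matrix, so the implicit function theorem applies.
- $O'$ is closed in $O$. Along a sequence in $O'$ converging in $O$, pass to a subsequence on which the knots converge. The limiting step function is nonzero and has the orthogonality property. It therefore has $J-1$ sign changes, so its knots are distinct.

Since $O$ is connected, $O'=O$. ∎

We now prove the corollary. Because the subset sums are distinct, the entries of $\gamma$ are positive and distinct. Moreover, $\Delta_J$ equals $Mn^{2-J}$ times a positive constant depending on $\gamma$. Corollary 9 thus gives the upper bound on $\omega_c$. The inequality $D(u,0)\ge M\gamma(c)^2u_c^4$ gives the upper bound on $\rho_c(d)$. Also $\varepsilon(d)\le3$ always.

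For the lower bound on $\rho_c(d)$, choose $u$ with $\langle\gamma,u\rangle=0$ and $\|u\|_\infty=1$. By (2), $D(su,0)\le JMs^4$ for $s\in[0,1]$. Hence $\max_c\rho_c(d)\ge\min\{1,(d/(JM))^{1/4}\}$.

For the lower bound on $\omega_c$, order the classes so that $\gamma(1)$ is smallest. Apply Lemma 15 to the levels
$$\gamma(1),\quad\gamma(1)-\gamma(2),\quad\gamma(1),\quad\gamma(1)-\gamma(3),\quad\dots,\quad\gamma(1)-\gamma(C),\quad\gamma(1).$$
Set $u_c=x_{2c-2}$ for all $c$, $v_c=x_{2c-3}$ for $c\ge2$, and $v_1=1$. The step function of the lemma is then
$$h(x)=\sum_c\gamma(c)\big(\mathbf 1_{\{u_c\le x\}}-\mathbf 1_{\{v_c\le x\}}\big).$$
Thus $\langle\gamma,v^r-u^r\rangle=\int_0^1rx^{r-1}h(x)\,dx=0$ for $1\le r\le J-1$. It follows that $D(su,sv)\le Mn^{2-J}s^{2J}$ for $s\in[0,1]$. Since $|u_1-v_1|=1$, we get $\omega_1\ge\min\{1,(n^{J-2}/M)^{1/(2J)}\}$. ∎

### D.4 Proof of Corollary 11

Here $J=3$. The numbers $\langle\gamma_b,u^r\rangle$ are the moments of a two-point distribution on $[-1,1]$. Its $r$-th cumulant is a polynomial in the moments of order at most $r$, and conversely. Since the weights $n_b^{2-r}$ are nonincreasing in $r$, replacing moments by cumulants in $D_b$ changes it by at most a constant factor.

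Put $x=u_1-u_2$ and $\bar u=\bar pu_1+(1-\bar p)u_2$, and define $y$ and $\bar v$ from $v$ in the same way. The three cumulants for $u$ are
$$\bar u+(p_b-\bar p)x,\qquad p_bq_bx^2,\qquad p_bq_b(q_b-p_b)x^3.$$
With $I_0=\sum_bn_b$, we obtain
$$D(u,v)\asymp I_0(\bar u-\bar v)^2+I_1(x-y)^2+I_2(x^2-y^2)^2+I_3(x^3-y^3)^2. \tag{8}$$
We also have $\|u-v\|_\infty\asymp|\bar u-\bar v|+|x-y|$, as well as $I_3\le I_2\le I_0$ and $I_1\le I_0$.

Taking $v=0$ in (8) bounds $\max_c\rho_c(d)$ by $K$ times the first minimum in the statement. Since $|x^3-y^3|\ge|x-y|^3/4$, (8) also bounds $\max_c\omega_c$ by $K$ times the second minimum. In both cases the contribution of $|\bar u-\bar v|$ is absorbed, because $I_0$ is the largest of the four sums.

Conversely, for $x\in[0,1]$ take $u=((1-\bar p)x,-\bar px)$, which has $\bar u=0$ and $\|u\|_\infty\ge x/2$. By (8),
$$D(u,0)\le K(I_1x^2+I_2x^4),\qquad D(u,-u)\le K(I_1x^2+I_3x^6).$$
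Choosing $x$ to be the first and the second minimum, respectively, and applying (1) gives the matching lower bounds. ∎
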